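# Birth-and-death scenario lattices: an order barrier and its sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Glanzer and Pflug generate scenario lattices by running a birth-and-death chain for $m=4^N$ steps between two decisions. We determine the best order of convergence that any choice of nodes and probabilities can give. The underlying model is a scalar diffusion whose unit-volatility form has a uniformly decreasing drift with bounded derivatives. For smooth arc costs and smooth Bellman functions, the classical trinomial rule has error $O(m^{-2})$. We prove that this exponent is optimal. For every $\varepsilon>0$ there is a fixed horizon at which all time-homogeneous birth-and-death lattices have worst-case error $\Omega(m^{-2-\varepsilon})$, already over two adjacent initial nodes. No regularity of the lattice is assumed, and only the decision times are observed. For Brownian motion and fixed periodic patterns, a reversed Cauchy–Schwarz inequality also gives the best constant in the sixth cumulant. If the probabilities may change from step to step, every order is attainable for sufficiently smooth problems.

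**Keywords** Stochastic programming · Scenario lattice · Birth-and-death chain · Order barrier · Total positivity

## 1 Introduction

A birth-and-death chain moves by at most one node per step. When $m$ such steps lead from one decision stage to the next, two designs are possible:

- *Homogeneous lattices* use the same transition matrix in all steps.
- *Scheduled lattices* run through a list of $m$ transition matrices in each stage.

Glanzer and Pflug [7, Algorithm 2.1], following [16], discretize a diffusion by a homogeneous lattice with $m=4^N$. They show that optimal values converge [7, Theorem 2.2], but give no rate. Their method leaves the grid to the user, and its probabilities could be refined as well. We ask how much accuracy this freedom can buy.

Markov chain approximation has a large literature, see [14], and [1,12] for nonuniform grids. For smooth test functions, the best rate we know for a homogeneous birth-and-death chain is $m^{-2}$. It is reached by the trinomial rule with spacing $\sqrt{3/m}$ and probabilities near $(\frac16,\frac23,\frac16)$, familiar from Hull and White [9]. Higher orders are available for wider stencils [8] and for trees tuned to one payoff [10]. Negative results include Dahlquist's barrier for multistep methods [4] and Reisinger's bounds on stencil widths in two dimensions [17].

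On a uniform grid with constant probabilities, the limitation is elementary: a step with the Gaussian moments $0,1,0,3$ has sixth moment $9$ instead of $15$. This does not settle our question. On an irregular grid, one-step errors vary from node to node and may cancel along a path. All nodes and probabilities may be chosen anew for each $m$, and the optimization problem sees only the $m$-th power of the transition matrix. We are not aware of an order barrier that allows for these possibilities.

Our contribution has three parts. First, for the mean-reverting diffusions of Assumption A below, no sequence of homogeneous lattices has order greater than two for all smooth finite-horizon problems, locally uniformly in the initial value. Costs are attached to arcs, as in the multiscale models of [7]. In the notation of that paper, the rate $16^{-N}$ is attainable and the base $16$ cannot be increased. Second, for Brownian motion and fixed periodic patterns, the barrier is already visible in a single marginal, and the classical probabilities have the best constant. Third, under Assumption A, scheduled lattices achieve the rate $m^{-r}$, up to logarithms, for problems of smoothness $r$.

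Section 2 proves the barrier. Section 3 treats periodic and scheduled lattices. Section 4 gives an example, and Sect. 5 concludes.

## 2 Homogeneous lattices for decision stages

An increasing change of the state variable preserves birth-and-death chains. We therefore transform the diffusion to unit volatility,

$$dY_t=b(Y_t)\,dt+dW_t, \tag{1}$$

and measure smoothness in this coordinate.

**Assumption A** The state space is $\mathbb R$, the drift is smooth, each of $b',b'',\dots$ is bounded, and $b'\le-\kappa<0$.

The Vašíček model is the linear case. Assumption A is in force except in Sects. 3.1 and 4. We shift the origin so that $b(0)=0$. Let $P_t$ be the semigroup, $\mathcal L=\frac12\partial^2+b\partial$ the generator, and $\varphi\propto\exp(2\int_0^yb)$ the stationary density. Put

$$\|f\|_{r,\eta}=\max_{j\le r}\sup_y e^{-\eta y^2}|f^{(j)}(y)|,\qquad \|f\|_r=\|f\|_{r,0}.$$

Solutions driven by the same noise satisfy $|Y_t^y-Y_t^z|\le e^{-\kappa t}|y-z|$, and $Y_1^0$ has Gaussian tails. Differentiating the flow gives

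$$\|P_tf\|_r\le C_r\|f\|_r\qquad(t\ge0). \tag{2}$$

### 2.1 Markov chain approximation of second order

Fix a compact interval $I$ of initial values, of positive length. Throughout, $\delta=1/m$.

**Definition 2.1** A *lattice* consists of strictly increasing nodes $y_i$, indexed by an interval of integers, and tridiagonal stochastic matrices $Q_1,\dots,Q_m$. At least two nodes lie in $I$. The stage matrix is $B=Q_1\cdots Q_m$. The lattice is *homogeneous* if all $Q_j$ equal one matrix $Q$.

**Definition 2.2** Consider the minimization of $\mathbb E\sum_{t<T}C_t(\xi_t,\xi_{t+1},x_{0:t})$ over adapted decisions $x_t$ in compact convex sets. The costs are continuous, and convex in the decisions. For $\xi_t=Y_t$, the Bellman functions are $V_T=0$ and

$$V_t(y,x_{0:t-1})=\inf_{x_t}P_1\big[C_t(y,\cdot,x_{0:t})+V_{t+1}(\cdot,x_{0:t})\big](y). \tag{3}$$

The problem is *$r$-regular* if all scenario derivatives of $C_t$ and $V_t$ of orders $0,\dots,r$ are continuous in the scenario and bounded by one. Replacing $P_1$ by $B$ defines $\tilde V_t$. Let $\operatorname{err}_{r,T}$ be the supremum of $|\tilde V_0(y)-V_0(y)|$ over $r$-regular problems and nodes $y\in I$.

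With $d_r(y)=\sup_{\|f\|_r\le1}|Bf-P_1f|(y)$, backward induction in (3) gives

$$|\tilde V_0-V_0|\le2\sum_{t<T}B^td_r. \tag{4}$$

Our lower bounds use only the costs

$$C_t=x_t\big(f(\xi_{t+1})-P_1f(\xi_t)\big),\qquad x_t\in[-1,1]. \tag{5}$$

Here the decision maker trades a fairly priced claim, so all $V_t$ vanish. On the lattice she earns a spurious profit (cf. [13]) of

$$G_T(f;y)=-\tilde V_0(y)=\sum_{t<T}B^t|Bf-P_1f|(y). \tag{6}$$

By (2), problem (5) is $r$-regular whenever $\|f\|_r\le1/(1+C_r)$.

The following rule and its order are classical. We include them to show that the barrier is attained.

**Algorithm 2.1** (Trinomial rule)

1. Take a grid of spacing $h=\sqrt{3\delta}$ and keep its nodes in $[-m^{1/4},m^{1/4}]$.
2. At each node compute $m_1=b\delta+\frac12(\mathcal Lb)\delta^2$ and $m_2=\delta+(b^2+b')\delta^2$.
3. Move up or down with probabilities $m_2/(2h^2)\pm m_1/(2h)$, and stay otherwise. Make the two extreme nodes absorbing.

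In the notation of [7], this is the choice $H'=\sqrt3\,\sigma(H)$, $\tau^2=\frac13$, with corrections of order $4^{-N}$ to $g$ and $\tau^2$.

**Proposition 2.1** *For large $m$, Algorithm 2.1 defines a homogeneous lattice with $\operatorname{err}_{6,T}\le C_Tm^{-2}$.*

*Proof* The up and down probabilities are $\frac16+O(m^{-1/4})$. Put $\omega=1+y^{12}$. At interior nodes, Taylor's and Dynkin's formulas show that both $Qf$ and $P_\delta f$ equal

$$f+\delta\mathcal Lf+\tfrac12\delta^2\big(\tfrac14f''''+bf'''+(b^2+b')f''+(\mathcal Lb)f'\big)+O(\delta^3\omega\|f\|_6).$$

The bound $|Qf-P_\delta f|\le C\delta^3\omega\|f\|_6$ also holds at the extreme nodes, where $\omega\asymp\delta^{-3}$. Moreover $Q\omega\le(1+C\delta)\omega$. Telescoping and (2) give $d_6\le C\delta^2\omega$. Now apply (4). □

### 2.2 The order barrier

The proof recovers the one-step behavior of a chain from its behavior at the decision times. We begin with two auxiliary results. Let $q_t(y,z)$ be the transition density of $Y$ with respect to $\varphi(z)\,dz$. It is symmetric, positive and continuous.

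**Lemma 2.1** *The space $L^2(\varphi)$ has an orthonormal basis $u_0=1,u_1,\dots$ with $\mathcal Lu_j=-\lambda_ju_j$ and $0=\lambda_0<\lambda_1<\cdots$. For every $\eta>0$ and all sufficiently large $t$:*

*(a) $C^{-1}e^{-\eta y^2}\le q_t(y,z)\le Ce^{\eta y^2}$ for all $y$, locally uniformly in $z$;*

*(b) $\sum_je^{-t\lambda_j}\|u_j\|_{r,\eta}<\infty$ for every $r$.*

*Proof* See the Appendix. □

We work with double steps, because an even power of $Q$ does not reveal the signs of its eigenvalues. The normal law with variance $2$ has moments $0,2,0,12,0,120$.

**Lemma 2.2** *Let $Q$ be an irreducible recurrent birth-and-death chain on $\mathbb Z$, with nondecreasing positions $z_l$ and bounded gaps. Suppose that from every state the two-step displacement has first four moments $0,2,0,12$. Then its sixth moment is at most $108$.*

*Proof* A law on $\{-a,0,a'\}$ with moments $0,v,0,3v^2$, where $v>0$, has $a=a'=\sqrt{3v}$ and weights $\frac16,\frac23,\frac16$. Its sixth moment is $9v^3$. If the diagonal of $Q$ vanishes, this applies to the double step and gives $72$.

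Suppose that some diagonal entry is positive. Let $\Gamma p(z)=\mathbb E\,p(z+N)$ with $N$ standard normal. We show by induction on $n\le4$ that $Q=\Gamma$ on polynomials of degree at most $n$. By the induction hypothesis, $d=Qz^n-\Gamma z^n$ is the error in the $n$-th moment of one step, so it is bounded. Since $\Gamma z^n-z^n$ has lower degree,

$$0=Q^2z^n-\Gamma^2z^n=d+Qd.$$

Hence $(-1)^jd(X_j)$ is a bounded martingale along the chain $X$, and it converges. Every state is visited infinitely often, so $|d|$ is constant. The chain also stays put infinitely often, so $d=0$.

The single steps are therefore independent, with the above three-point law for $v=1$. A sum of two of them has sixth moment $2\cdot9+30\cdot3=108$. □

We now fix the constants. Let $0<\alpha\le\frac1{10}$, and define

$$[a_-,a_+]=\{\varphi\ge\delta^{2+6\alpha}\},\qquad J=[a_--1,a_++1].$$

Since $2\kappa|y|\le|(\log\varphi)'(y)|\le C|y|$, we have $a_\pm^2\le(3/\kappa)\log m$ for large $m$. Also $\varphi=\delta^{2+6\alpha+o(1)}$ at bounded distance from $a_\pm$. Let $\chi$ be a cutoff with values in $[0,1]$, equal to one on $[a_-,a_+]$ and supported in $J$, whose derivatives are bounded independently of $m$.

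Because $|Y_1^y|\le|y|+|Y_1^0|$, there are $K,\eta_0>0$ such that, for large $m$, the number $\Lambda=K\sqrt{\log m}$ exceeds $|a_\pm|+3$ and

$$\sup_{y\in J}\mathbb E_y\big[e^{\eta_0Y_1^2};|Y_1|>\Lambda\big]\le\delta^3. \tag{7}$$

Put $\eta=\min\{\eta_0,\kappa/2,\alpha/(2K^2)\}$. Then $e^{\eta y^2}\le\delta^{-\alpha/2-o(1)}$ for $|y|\le\Lambda+1$. Choose an integer $t_0\ge1$ such that Lemma 2.1(a) holds for $t\ge t_0$, and set $T=2t_0$.

The next three lemmas are proved under a hypothesis that we will refute.

> **(H)** For some $r\ge1$ there are finite, irreducible homogeneous lattices with $m\to\infty$, each with adjacent nodes $o<o'$ in $I$, such that $G_T(f;o)+G_T(f;o')\le2\delta^{2+10\alpha}\|f\|_r$ for all $f\in C_b^\infty$.

All estimates refer to large $m$ in this sequence. Put $\nu_t=B^t(o,\cdot)+B^t(o',\cdot)$. From (2), (6) and $B^s-P_s=\sum_{l<s}B^l(B-P_1)P_{s-1-l}$ we get

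$$\nu_t(|B^sf-P_sf|)\le C\delta^{2+10\alpha}\|f\|_r\qquad(s+t\le T). \tag{8}$$

Let $\pi$ be the reversible measure of $Q$, normalized by $\pi(J)=1$. The spaces $L^1,L^2$ and the inner product $\langle\cdot,\cdot\rangle$ refer to $\pi$. The first step transfers accuracy from the two initial nodes to $\pi$.

**Lemma 2.3** *Under (H), $\pi$ converges vaguely to $\varphi(y)\,dy$. For smooth $g$ with $\|g\|_{r,\eta}\le1$,*

$$\|B(\chi g)-\chi P_1g\|_{L^1}\le C\delta^{2+3\alpha},\qquad \|B(\chi g)-\chi P_1g\|_{L^2}\le C\delta^{1+\alpha}. \tag{9}$$

*Proof* Lemma 2.1(a) and (8) with $t=0$ give

$$\nu_s(1-\chi)\le C\int_{[a_-,a_+]^c}e^{\eta y^2}\varphi\,dy+C\delta^{2+10\alpha}\le\delta^{2+5\alpha},\qquad s\in\{t_0,t_0+1\}. \tag{10}$$

We claim that

$$\pi\le2\delta^{-\alpha}\nu_{t_0}\quad\text{on }J. \tag{11}$$

Take smooth bumps $g_1,g_2$ of fixed shape with values in $[0,1]$. Let $g_1$ be supported in $[a_++2,a_++3]$, and $g_2$ in a fixed interval to the left of $I$. Lemma 2.1(a) and (8) give $\nu_{t_0}(g_1)\ge\delta^{2+7\alpha}$, and $P_{t_0}g_2\ge2\delta^\alpha$ on the support of $g_1$. By (8) with $s=t=t_0$, some node in that support satisfies $|B^{t_0}g_2-P_{t_0}g_2|\le C\delta^{3\alpha}$. From this node, the chain gets to the left of $I$ within $t_0m$ steps with probability at least $\delta^\alpha$.

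The chain cannot skip nodes. By the strong Markov property, the same bound holds from every node $y\in J$ with $y\ge o'$. The mirror argument applies to $y\le o$. In either case the chain visits $o$ and $o'$ at consecutive times. Thus, from any node of $J$, with probability at least $\delta^\alpha$ it visits $\{o,o'\}$ at a time $j\le t_0m$ with $t_0m-j$ even.

For $z\in\{o,o'\}$, the quantity $Q^{2l}(z,z)/\pi(z)=\sum_yQ^l(z,y)^2/\pi(y)$ is nonincreasing in $l$. At $l=t_0m$ it is at least $B^{t_0}(z,J)^2\ge\frac12$, by Cauchy–Schwarz and (10). Stopping at the first visit of the right parity yields

$$\frac{\nu_{t_0}(y)}{\pi(y)}=\sum_{z\in\{o,o'\}}\frac{Q^{t_0m}(y,z)}{\pi(z)}\ge\frac{\delta^\alpha}2,$$

which is (11).

If $\|g\|_r\le1$, then

$$|B(\chi g)-\chi P_1g|\le\chi|Bg-P_1g|+\chi B(1-\chi)+(1-\chi)B\chi.$$

The last two terms have the same $\pi$-integral, by reversibility. So (8), (10) and (11) bound the $L^1$ norm by $C\delta^{2+4\alpha}$.

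If only $\|g\|_{r,\eta}\le1$, cut $g$ off smoothly between $|y|=\Lambda$ and $|y|=\Lambda+1$. The new function has $\|\cdot\|_r\le\delta^{-\alpha}$. The product $\chi g$ is unchanged, and $P_1g$ changes by at most $\delta^3$ on $J$, by (7). This proves the first bound in (9). The second follows because the function in question is bounded by $C\delta^{-\alpha}$.

Finally, let $g\in C_c^\infty$ and $n=\lceil\log m\rceil$. Iterating (9) and using (2),

$$\pi(g)=\pi(B^n(\chi g))=\pi(\chi P_ng)+o(1).$$

Here $P_ng\to\int g\varphi$ uniformly on $J$, by contraction of the flow. Moreover $\pi(\chi)\to1$, by (10) and (11). □

In particular, the gaps between nodes tend to zero on compact sets. Put

$$S=Q^2,\qquad f_j=\chi u_j,\qquad \beta_j=e^{-2\lambda_j},\qquad R_j=(S-\beta_j^\delta)f_j.$$

On any fixed compact set, $R_j$ eventually equals the double-step error $Su_j-P_{2\delta}u_j$. The second step estimates it.

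**Lemma 2.4** *Under (H), the following hold for each fixed $k$.*

*(a) $\pi(|R_k|\mathbf 1_U)=o(\delta^2)$ for every bounded interval $U$.*

*(b) $\langle w,R_k\rangle=o(\delta^3)$ for every fixed $w\in C_c^\infty$ with $\max|Sw-w|=O(\delta)$.*

*Proof* The operator $D=S^m=B^2$ is self-adjoint with spectrum in $[0,1]$, and $S=D^\delta$. Put $N_j=\|u_j\|_{r,\eta}$ and $e_j=(D-\beta_j)f_j$. By (9), uniformly in $j$,

$$\|e_j\|_{L^1}\le CN_j\delta^{2+3\alpha},\qquad\|e_j\|_{L^2}\le CN_j\delta^{1+\alpha},\qquad\max|f_j|\le N_j\delta^{-\alpha}. \tag{12}$$

Since $S$ and $D$ commute,

$$\beta_k^nR_k=D^nR_k-(S-\beta_k^\delta)(D^n-\beta_k^n)f_k, \tag{13}$$

and $\|(D^n-\beta_k^n)f_k\|_{L^1}\le n\|e_k\|_{L^1}$. Furthermore $D^2R_k=\Psi(D)e_k$, where

$$\Psi(\beta)=\beta^2\,\frac{\beta^\delta-\beta_k^\delta}{\beta-\beta_k}=\delta\beta^2\int_0^1\big(s\beta+(1-s)\beta_k\big)^{\delta-1}ds.$$

The base of the last power lies in $[\beta\beta_k,1]$. Hence $|\Psi|+|\Psi'|\le C\delta$ on $(0,1]$, and $\|D^2R_k\|_{L^2}\le C\delta^{2+\alpha}$. Now (13) with $n=2$ proves (a).

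For (b), fix $n$ such that Lemma 2.1(b) holds at $t=2n$. Pair (13), with exponent $n+2$, with $w$. The last term contributes $O(\delta)\|e_k\|_{L^1}=o(\delta^3)$, because $S$ is self-adjoint. By (9), $\|D^nw-\chi P_{2n}w\|_{L^2}\le C\delta^{1+\alpha}$. Let $w_j$ be the coefficients of $w$ in the basis $(u_j)$; they are bounded. Then

$$\langle D^nw,D^2R_k\rangle=\sum_j\beta_j^nw_j\langle\Psi(D)f_j,e_k\rangle+O(\delta^{3+2\alpha}).$$

The spectral theorem gives $\|(\Psi(D)-\Psi(\beta_j))f_j\|_{L^2}\le C\delta\|e_j\|_{L^2}$. Therefore, by (12),

$$|\langle\Psi(D)f_j,e_k\rangle|\le C\delta\big(\max|f_j|\,\|e_k\|_{L^1}+\|e_j\|_{L^2}\|e_k\|_{L^2}\big)\le CN_j\delta^{3+2\alpha}.$$

Summing with Lemma 2.1(b) completes the proof. □

The third step concerns the geometry of the lattice. Write

$$M_n(y_i)=\sum_lS_{il}(y_l-y_i)^n,\qquad M_n^*(y)=\mathbb E_y(Y_{2\delta}-y)^n.$$

Dynkin's formula gives, locally uniformly,

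$$M_1^*=O(\delta),\quad M_2^*\sim2\delta,\quad M_3^*=O(\delta^2),\quad M_4^*\sim12\delta^2,\quad M_6^*\sim120\delta^3. \tag{14}$$

The Wronskian of $u_0,\dots,u_6$ does not vanish identically. Otherwise these functions would be linearly dependent on some interval [2], which is impossible because their eigenvalues are distinct. As $u_0=1$, the matrix $(u_k^{(n)})_{1\le k,n\le6}$ is invertible on the closure of some bounded open interval $U$.

Expand $R_k=Su_k-P_{2\delta}u_k$ by Taylor's formula and invert this matrix. Since the gaps tend to zero, we obtain smooth functions $a_{nk}$, independent of $m$, such that uniformly on $U$

$$M_n-M_n^*=\sum_{k=1}^6a_{nk}R_k+o(1)M_6+O(\delta^{7/2}),\qquad1\le n\le6. \tag{15}$$

The case $n=6$ shows that $M_6\le C(\delta^3+\sum_k|R_k|)$. Hence Lemma 2.4(a) gives

$$\pi(|M_n-M_n^*|\mathbf 1_U)=o(\delta^2),\qquad1\le n\le6. \tag{16}$$

**Lemma 2.5** *Under (H), uniformly on compact subsets of $U$,*

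$$y_{i+1}-y_i\le C\sqrt\delta,\qquad C^{-1}\sqrt\delta\le\pi_iQ_{i,i+1}\le\pi_i\le C\sqrt\delta,\qquad M_n-M_n^*=o(\delta^{3/2}).$$

*Proof* For $n\in\{1,3\}$ define the flux across the $i$-th gap,

$$F_n(i)=\sum_{j\le i<l}\pi_jS_{jl}(y_l-y_j)^n,$$

and regard it as a step function with this value on $[y_i,y_{i+1})$. Reversibility gives $F_n(i)-F_n(i-1)=\pi_iM_n(y_i)$. By (14) and (16), the oscillations of $F_1/\delta$ and $F_3/\delta^2$ on a compact interval $V\subset U$ are at most $C|V|+o(1)$.

Next,

$$\int_VF_n\,dy=\sum_{j<l}\pi_jS_{jl}(y_l-y_j)^n\,\big|[y_j,y_l]\cap V\big|.$$

This lies between the integrals of $\frac12M_{n+1}$ with respect to $\pi$ over slightly smaller and slightly larger intervals. Thus $\delta^{-1}\int_VF_1\to\int_V\varphi$ and $\delta^{-2}\int_VF_3\to6\int_V\varphi$. Taking $V$ short, we conclude that $F_1/\delta\to\varphi$ and $F_3/\delta^2\to6\varphi$ locally uniformly.

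Every jump across a gap is at least as long as the gap. Hence $(y_{i+1}-y_i)^2\le F_3(i)/F_1(i)\le C\delta$.

A double step across the gap crosses it in its first or second step. By invariance of $\pi$, we get $F_1(i)\le C\sqrt\delta\cdot2\pi_iQ_{i,i+1}$, which is the lower bound on $\pi_iQ_{i,i+1}$. Together with (16), it gives the last assertion, and so $M_2\sim2\delta$. The upper bound on $\pi_i$ now follows from

$$\pi_iM_2(y_i)\le C\sqrt\delta\,\big(F_1(i-1)+F_1(i)\big)\le C\delta^{3/2}. \qquad\square$$

We can now prove the barrier.

**Theorem 2.1** *Let Assumption A hold. For every $\varepsilon>0$ there is a horizon $T$ with the following property. For each $r\ge1$ there is $m_0$ such that every homogeneous lattice with $m\ge m_0$, and every pair of adjacent nodes $o,o'\in I$, admit an $f\in C_b^\infty$ with*

$$\|f\|_r\le1,\qquad G_T(f;o)+G_T(f;o')\ge m^{-2-\varepsilon}.$$

*In particular, $\operatorname{err}_{r,T}\ge c_r\,m^{-2-\varepsilon}$ with $c_r>0$ independent of the lattice.*

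*Proof* We may assume $\varepsilon\le1$. Take $\alpha=\varepsilon/10$ and $T$ as above, and suppose that the assertion fails along a sequence $m\to\infty$. Only finitely many nodes can be reached from $o,o'$ in $mT$ steps, so we may truncate the lattices. An arbitrarily small change of the probabilities makes them irreducible, and changes $G_T$ arbitrarily little, uniformly in $\|f\|_r\le1$. Thus (H) holds.

Choose $0\le\psi\in C_c^\infty(U)$ with $\int\psi\varphi=1$. By Lemma 2.5, $M_1$ and $M_2$ are $O(\delta)$ near its support. So Lemma 2.4(b) applies to $w=\psi a_{6k}$. Moreover $M_6=O(\delta^3)$ there. Then (14) and (15) give

$$\delta^{-3}\langle\psi,M_6\rangle\to120. \tag{17}$$

On the other hand, Lemma 2.5 shows that $M_1/\delta^{1/2}$, $M_2/\delta$ and $M_3/\delta^{3/2}$ tend to $0,2,0$ locally uniformly. Call a node in the support of $\psi$ *good* if $|M_4/\delta^2-12|\le1/\ell$ at all nodes within $\ell$ indices of it. For fixed $\ell$, the other nodes in the support have $\pi$-mass $o(1)$, by (16) and $\pi_i\asymp\sqrt\delta$. This remains true if $\ell=\ell_m\to\infty$ slowly enough.

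Take any sequence of good nodes. Center the lattice at these nodes, and divide both distances and $\pi$ by $\sqrt\delta$. By Lemma 2.5, a subsequence converges entrywise to a chain on $\mathbb Z$ with bounded gaps, whose masses and conductances are bounded above and away from zero. This chain is irreducible and recurrent, and it satisfies the moment condition of Lemma 2.2. Hence $M_6\le(108+o(1))\delta^3$ uniformly over good nodes. It follows that $\limsup\delta^{-3}\langle\psi,M_6\rangle\le108$, contradicting (17). □

**Corollary 2.1** *Let Assumption A hold and let $p>2$. For every sequence of homogeneous lattices with $m\to\infty$, there is one problem (5), with fixed $T$ and fixed $f\in C_b^\infty$, whose error is not $O(m^{-p})$ uniformly over the initial nodes in $I$.*

*Proof* Take $T$ from Theorem 2.1 for some $\varepsilon<p-2$. If there were no such $f$, the continuous seminorms $f\mapsto m^p\big(G_T(f;o)+G_T(f;o')\big)$ would be pointwise bounded on the Fréchet space $C_b^\infty$. By the Banach–Steinhaus theorem, they would all be bounded by $C\|f\|_r$ for some $r$. This contradicts Theorem 2.1. □

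## 3 Periodic and scheduled lattices

### 3.1 The best constant for periodic patterns

A *pattern* is an irreducible birth-and-death chain on $\mathbb Z$ with increasing positions $z_i$, such that $Q_{i+d,j+d}=Q_{ij}$ and $z_{i+d}=z_i+L$. Let $\rho(\gamma)$ be the Perron root of $(Q_{ij}e^{\gamma(z_j-z_i)})$, acting on $d$-periodic vectors. We call $\mu_n=\rho^{(n)}(0)$ the *effective moments*. For independent, identically distributed steps they are the ordinary moments.

By Perron–Frobenius theory, the $n$-th cumulant of the displacement after $m$ steps is $m(\log\rho)^{(n)}(0)+O(1)$. The lattice with nodes $\sqrt\delta\,z_i$ approximates Brownian motion if $\mu_1=0$ and $\mu_2=1$.

Ordinary moments satisfy $\mu_2\mu_6\ge\mu_4^2$. We show that effective moments satisfy the opposite inequality. The proof uses the classical representation of the chain as a string with point masses, and a long-wave expansion of the kind used in homogenization (cf. [3] for the sign of the fourth-order term). In this subsection, $\langle\cdot\rangle$ is the Lebesgue average over a period.

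**Lemma 3.1** *Let $v$ be continuous and periodic. Suppose that $g=v'/2$ has slope one, apart from finitely many downward jumps per period. Then $\langle v^2\rangle-\langle v\rangle^2\ge\frac45\langle g^2\rangle^2$. Equality requires equal, equally spaced jumps.*

*Proof* Split the period into maximal intervals on which $g$ has one sign. Each such interval can be reflected and rescaled to $[0,1]$, with $g\ge0$, $g(0+)=0$ and $dg\le dx$. Put $w=x-x^3$. From $d(g^2/2)\le g\,dx$ and from $g\le x$ we obtain, respectively,

$$\tfrac12\int g^2(3x^2-1)\le\int gw,\qquad\int g^2(1-x^2)\le\int gw.$$

Adding these with weights $\frac25$ and $\frac35$ gives $\frac25\int g^2\le\int gw$. Therefore

$$\operatorname{Cov}(v,x^2)=\tfrac23\int gw\ge\tfrac4{15}\int g^2.$$

Since $\operatorname{Var}(x^2)=\frac4{45}$, Cauchy–Schwarz proves the inequality on this interval. The total variance is at least the average of the variances on the intervals, and Jensen's inequality completes the proof. Equality forces $g=x$ on each rescaled interval and equal lengths of all intervals. □

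**Theorem 3.1** *Every pattern with $\mu_1=0$ satisfies $\mu_3=\mu_5=0$ and*

$$\mu_2\,\mu_6\le\mu_4^2.$$

*Equality holds if and only if all up and down probabilities coincide.*

*Proof* By scaling, let $L=1$. Let $\pi$ be the stationary law of the chain modulo $d$, extended periodically. The net flux across an edge is constant and equals $\mu_1=0$. Hence $c_i=\pi_iQ_{i,i+1}=\pi_{i+1}Q_{i+1,i}$.

Put $\Omega=\sum_{i=1}^d1/c_i$, and regard $\pi$ as a measure with atoms $\pi_i$ at points separated by the distances $1/(\Omega c_i)$. A period then has length one and mass one. The Perron vector gives a positive solution of $Qu=\rho u$ with $u_{i+d}=e^\gamma u_i$. Its linear interpolation satisfies $u''=k^2u\,\pi$, where $k^2=\Omega(\rho-1)$. So $w=u'/u$ is periodic, with

$$w'+w^2=k^2\pi,\qquad\langle w\rangle=\gamma.$$

In particular $k^2=\langle w^2\rangle\ge\gamma^2$. Thus $k$, taken with the sign of $\gamma$, is an analytic coordinate near zero.

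Let $\phi$ be the periodic function with $\phi'=\pi-1$ and mean zero, and put $s=\langle\phi^2\rangle$. The continuous periodic function $v=w-k^2\phi$ solves $v'=k^2-(v+k^2\phi)^2$. Expand $v=\sum_{n\ge1}k^nv_n$. Comparing coefficients and using periodicity gives $v_1=1$, $v_2=0$, and

$$v_3'=-2\phi,\quad v_4'=-2v_3-\phi^2,\quad v_5'=-2v_4-2\phi v_3,\quad v_6'=-2v_5-2\phi v_4-v_3^2.$$

Averaging and integrating by parts, we find

$$\langle v_3\rangle=-\tfrac s2,\qquad\langle v_4\rangle=0,\qquad2\langle v_5\rangle=\langle v_3^2\rangle+\langle v_3\phi^2\rangle.$$

Since $\pi=1+\phi'$, we also have $\pi(v_3)=\frac32s$ and $\pi(v_3^2)=\langle v_3^2\rangle+4\langle v_3\phi^2\rangle$. Lemma 3.1 and Jensen's inequality now yield

$$8\langle v_5\rangle=3\langle v_3^2\rangle+\pi(v_3^2)\ge3\big(\tfrac14+\tfrac45\big)s^2+\tfrac94s^2=\tfrac{27}5s^2.$$

Inverting $\gamma=k-\frac s2k^3+\langle v_5\rangle k^5+O(k^6)$ gives

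$$\Omega(\rho-1)=\gamma^2+s\gamma^4+\big(\tfrac74s^2-2\langle v_5\rangle\big)\gamma^6+O(\gamma^7).$$

Hence $\mu_3=\mu_5=0$, $\Omega\mu_2=2$, $\Omega\mu_4=24s$ and $\Omega\mu_6\le288s^2$, which proves the inequality.

By Lemma 3.1, equality forces $\pi_i$ and $c_i$ to be constant. Conversely, if all up and down probabilities equal $p$, then $\rho=1+2p(\cosh(\gamma/d)-1)$, and equality holds. □

**Corollary 3.1** *Let a fixed pattern approximate Brownian motion. After one stage, either the fourth cumulant has exact order $m^{-1}$, or the sixth cumulant is at most $-6m^{-2}+O(m^{-3})$. In the second case, the constant $6$ is attained only for the probabilities $(\frac16,\frac23,\frac16)$.*

*Proof* The fourth cumulant is $(\mu_4-3)\delta+O(\delta^2)$. If $\mu_4=3$, the sixth is $(\mu_6-15)\delta^2+O(\delta^3)$, and $\mu_6\le9$. In the case of equality, $2p=\mu_2^2/\mu_4=\frac13$. □

### 3.2 Time-dependent probabilities

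The barrier disappears for scheduled lattices. The link between total positivity and time-dependent birth-and-death processes goes back to Frydman and Singer [5]. We combine it with a quadrature estimate.

**Theorem 3.2** *Under Assumption A there are scheduled lattices such that, for all $r,T\ge1$ and large $m$,*

$$\operatorname{err}_{r,T}\le C_rT\,(\log m/m)^r.$$

*Every scheduled lattice satisfies $\operatorname{err}_{r,T}\ge c_rm^{-r}$.*

*Proof* Take $n=\lfloor m/2\rfloor$ equidistant nodes spanning $[-\log m,\log m]$, with spacing $h$. Let $p(y,z)$ be the Lebesgue density of $Y_1^y$, and put $A_{ij}=h\,p(y_i,y_j)$.

The Malliavin derivative $\exp\int_s^1b'(Y_u)\,du$ of $Y_1$ lies between positive constants, and the higher Malliavin derivatives are bounded. Integration by parts [15, Sect. 2.1] therefore gives $\int|\partial_z^jp(y,z)|\,dz\le C_j$, uniformly in $y$. By the Euler–Maclaurin formula, the trapezoidal sum of $f\,p(y,\cdot)$ over the infinite grid differs from $P_1f(y)$ by at most $C_rh^r\|f\|_r$.

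Apply this also to a smooth cutoff of the tails, and use $|Y_1^y|\le e^{-\kappa}|y|+|Y_1^0|$. It follows that the omitted grid points have total weight $O(h^r)$. Thus $|Af-P_1f|\le C_rh^r\|f\|_r$ at all nodes.

All minors of $A$ are nonnegative by the Karlin–McGregor theorem [11]. Such matrices are limits of matrices with positive minors [19], so we may assume positive minors after changing the entries by at most $e^{-m}$. A matrix with positive minors is a product $A_1\cdots A_{2n-1}$ of nonnegative bidiagonal matrices with positive diagonals [6]. Put $v_j=A_{j+1}\cdots A_{2n-1}\mathbf 1$ and

$$Q_j=\operatorname{diag}(v_{j-1})^{-1}A_j\operatorname{diag}(v_j).$$

These matrices are stochastic, and their product is $A$ with normalized rows. Complete the schedule with identity matrices. Then $d_r\le C_rh^r$, and (4) gives the upper bound.

For the lower bound, one stage reaches at most $2m+1$ nodes from a given $y\in I$. Divide $[0,1]$ into $4m+2$ equal intervals. Let $f$ have a smooth bump of height $c_rm^{-r}$ on each interval whose interior contains no such node. Then $Bf(y)=0$ and $P_1f(y)\ge c_r'm^{-r}$. Now use (5). □

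## 4 Illustration by example

One might hope to repair the sixth moment by alternating two gaps $h_1,h_2$. Let the chain cross an adjacent gap $h_j$ with probability $1/(h_jL)$, where $L=h_1+h_2$. Put $q=h_1h_2\in[1,3]$ and choose $L^2=3+3q$. Every step then has mean $0$, variance $1$ and fourth moment $3$. Its sixth moment is $9+q(3-q)$, which is closer to $15$ than on the uniform grid.

However, the Perron root satisfies

$$(\rho-1)+\tfrac q2(\rho-1)^2=\frac{\cosh(\gamma L)-1}{L^2},$$

so $\mu_4=3$ and $\mu_6=9-9q(3-q)$. Table 1 shows the effect. Because the steps are dependent, the effective moment falls nine times as much as the one-step moment rises.

**Table 1** Sixth moments of alternating grids (the Gaussian value is 15)

| $q$ | One step | Effective |
|---|---|---|
| 3 (uniform) | 9 | 9 |
| 2 | 11 | −9 |
| 1.5 | 11.25 | −11.25 |

## 5 Conclusion

For the diffusions of Assumption A and smooth problems with arc costs, the optimal order of homogeneous birth-and-death lattices is two. The method of Glanzer and Pflug can be tuned to this order, and no choice of grid or probabilities exceeds it. Time-dependent probabilities remove the restriction.

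The horizon in Theorem 2.1 depends on $\varepsilon$, and we have not shown that $\varepsilon$ can be removed at a fixed horizon. The theorem also relies on costs that are realized after a decision. For problems that test only the marginals, such as those of [7, Definition 2.1], we have a barrier only for Brownian motion and fixed periodic patterns, in terms of cumulants.

## Appendix

**Proof of Lemma 2.1** Under $b'\le-\kappa$, Wang's Harnack inequality [18] states that

$$(P_tf(y))^2\le P_t(f^2)(z)\,e^{a_t(y-z)^2},\qquad a_t=\frac{2\kappa}{e^{2\kappa t}-1}.$$

Integrating over $z\in[-1,1]$ against $\varphi$ gives

$$|P_tf(y)|\le Ce^{a_ty^2}\|f\|_{L^2(\varphi)}. \tag{18}$$

Hence $q_{2t}(y,y)\le Ce^{2a_ty^2}$. The upper bound in (a) follows from $q_{2t}(y,z)^2\le q_{2t}(y,y)q_{2t}(z,z)$ and $a_t\to0$.

The Harnack inequality for $f=\mathbf 1_{[-1,1]}$, with the left side evaluated at $0$, gives $P_t(y,[-1,1])\ge ce^{-a_ty^2}$. The lower bound in (a) follows from

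$$q_{t+1}(y,z)\ge P_t(y,[-1,1])\min_{|x|\le1}q_1(x,z).$$

For large $t$ we have $\int q_{2t}(y,y)\varphi(y)\,dy<\infty$. So $P_t$ is Hilbert–Schmidt, the spectrum is discrete, and $\sum_je^{-2t\lambda_j}<\infty$. The eigenvalues are simple: for two eigenfunctions $u,v$ with the same eigenvalue, $\varphi(uv'-u'v)$ is constant and integrable, hence zero.

By (18), $|u_j(y)|\le Ce^{t\lambda_j+a_ty^2}$. On the interval $[y,y+1/(1+|y|)]$, the density $\varphi$ varies by a bounded factor. The mean value theorem and $(\varphi u_j')'=-2\lambda_j\varphi u_j$ therefore give

$$|u_j'(y)|\le C(1+\lambda_j)(1+|y|)\max_{[y,y+1]}|u_j|.$$

By the differential equation, higher derivatives cost only further polynomial factors in $\lambda_j$ and $y$. Thus $\|u_j\|_{r,\eta}\le C_re^{(t+1)\lambda_j}$ once $2a_t<\eta$, and (b) follows. □
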